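# Proper Learning of Depth-3 Arithmetic Circuits with Top Fan-in Two is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known efficient worst-case reconstruction algorithms for depth-3 circuits of constant top fan-in ($\Sigma\Pi\Sigma(k)$ circuits) become improper when the circuit has low rank. Saraf, Shringi and Varadarajan asked whether this can be avoided, even for $k=2$. We show that over large finite fields it cannot be avoided in polynomial time unless $\mathsf{NP}=\mathsf{RP}$. For every prime $p$, given a $\Sigma\Pi\Sigma(3)$ circuit in four variables over a finite field of characteristic $p$, it is NP-hard to decide whether two multiplication gates suffice. The hardness persists when the characteristic is as large as $d^{1-\varepsilon}$, where $d$ is the degree. For every constant $k\ge2$, learning $\Sigma\Pi\Sigma(k)$ circuits remains NP-hard if the output may have $\lfloor 3k/2\rfloor-1$ gates of any degree.

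We also give a positive result over $\mathbb R$ and $\mathbb C$. For constant $k$, circuits of constant rank can be properly learned in deterministic polynomial time whenever every $k+1$ of their linear forms are independent.

## 1 Introduction

A *reconstruction algorithm* for a class $\mathcal C$ of arithmetic circuits queries an unknown polynomial that has a small circuit in $\mathcal C$, and returns a circuit for it. The algorithm is a *proper learner* if the circuit it returns is again in $\mathcal C$. We study sums of $k$ products of linear polynomials, known as $\Sigma\Pi\Sigma(k)$ circuits. For $k=1$, proper learning is polynomial factorization. The complexity of the next case, $k=2$, has been open since the first work on the model [Shp07].

**Reconstruction for $\Sigma\Pi\Sigma(k)$ circuits.** Shpilka [Shp07] treated $k=2$, and Karnin and Shpilka [KS09] treated every constant $k$, with running times that are quasi-polynomial in the size of the field. For $k=2$, Sinha gave algorithms over the reals [Sin16] and over all finite fields, including exponentially large ones [Sin22]. Saraf and Shringi [SS25] handled $k=3$ over $\mathbb R$ and $\mathbb C$. Saraf, Shringi and Varadarajan [SSV25] then obtained quasi-polynomial time for every constant $k$ over $\mathbb R$, $\mathbb C$ and finite fields of large characteristic.

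These algorithms are guaranteed to be proper only when the linear forms in which any two gates differ span a space of sufficiently high dimension. A group of gates that differ within a low-dimensional space is replaced by an interpolated polynomial. The main open question of [SSV25, Section 9] is whether low-rank circuits can be learned properly. That paper notes that the case $k=2$ is unresolved, and it also asks for hardness results.

**Hardness of proper learning.** Computing tensor rank or Waring rank is NP-hard [Hås90, Shi16], as is computing some related measures [BKW26]. In those results the number of summands grows with the input. For a constant number of summands, proper learning takes polynomial time for set-multilinear, multilinear and powering circuits [BSV21, PSV24, BS25]. In the set-multilinear case this holds over all finite fields. Volkovich [Vol16] showed that *deterministic* proper learning with $k=2$ would yield deterministic square roots in finite fields, but this is no obstacle to randomized algorithms. To our knowledge, no NP-hardness result for proper learning was known for any constant $k$.

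**Our result (informal):** *Over large finite fields, it is NP-hard to write a polynomial as a sum of two products of linear polynomials, even if it has four variables and all its coefficients are given.*

**Some definitions.** A $\Sigma\Pi\Sigma(k)$ circuit over $\mathbb F$ is a sum of at most $k$ *gates*, each a product of affine forms with coefficients in $\mathbb F$. Constants count as affine forms, and the degrees of the gates are unrestricted. The circuit is *homogeneous* if all gates are products of the same number of linear forms. We write $\mathrm{tf}(f)$ for the least $k$ such that $f$ has a $\Sigma\Pi\Sigma(k)$ circuit over $\mathbb F$. The least such $k$ for homogeneous circuits is the *Chow rank* of $f$. The *rank* of a circuit is the dimension of the span of its forms.

A finite field is specified by an irreducible polynomial over its prime field. Efficiency therefore means polynomial dependence on $\log|\mathbb F|$.

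### 1.1 Our Results

**Theorem 1.1.** *Fix a prime $p$. Given a finite field $\mathbb F$ of characteristic $p$ and a homogeneous $\Sigma\Pi\Sigma(3)$ circuit over $\mathbb F$ computing a polynomial $f$ of degree $d$ in four variables, it is NP-hard to distinguish between the following cases.*

1. *$f$ has a homogeneous $\Sigma\Pi\Sigma(2)$ circuit over $\mathbb F$.*
2. *$f$ has no $\Sigma\Pi\Sigma(2)$ circuit over $\mathbb F$, of any degree.*

*For every fixed $\varepsilon>0$, the same holds if the characteristic is part of the input and is required to be at least $d^{1-\varepsilon}$. The reductions are deterministic and many-one.*

In particular, deciding whether a quaternary form over a finite field has Chow rank at most two is NP-complete. For larger top fan-in we obtain a gap.

**Theorem 1.2.** *Fix a prime $p$ and an integer $k\ge2$. Given a finite field $\mathbb F$ of characteristic $p$ and a homogeneous $\Sigma\Pi\Sigma(\lfloor3k/2\rfloor)$ circuit over $\mathbb F$ computing a polynomial $f$ in $O(k^3)$ variables, it is NP-hard to distinguish the case that $f$ has a homogeneous $\Sigma\Pi\Sigma(k)$ circuit from the case $\mathrm{tf}(f)=\lfloor3k/2\rfloor$.*

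**Corollary 1.3.** *Fix $p$ and $k\ge2$. Suppose a randomized algorithm reconstructs $n$-variate, degree-$d$ $\Sigma\Pi\Sigma(k)$ circuits over finite fields $\mathbb F$ of characteristic $p$, and returns $\Sigma\Pi\Sigma(\lfloor3k/2\rfloor-1)$ circuits over $\mathbb F$. If it runs in time $\mathrm{poly}(n,d,\log|\mathbb F|)$, then $\mathsf{NP}=\mathsf{RP}$. If it runs in quasi-polynomial time, then $\mathsf{NP}$ has randomized quasi-polynomial time algorithms.*

Over $\mathbb R$ and $\mathbb C$ we give an algorithm for low-rank circuits under a non-degeneracy condition. Say that a homogeneous circuit with $k$ gates of degree $d\ge2$ is in *general position* if every $k+1$ of its $kd$ linear forms are linearly independent.

**Theorem 1.4.** *Fix $k\ge2$, $n\ge k+1$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$. There is a deterministic algorithm that, given $f\in\mathbb Q[x_1,\dots,x_n]$ computed by a $k$-gate circuit over $\mathbb F$ in general position, outputs a $\Sigma\Pi\Sigma(k)$ circuit for $f$ whose coefficients are algebraic numbers in $\mathbb F$. Its running time is polynomial in the degree and the bit complexity of $f$.*

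The rank here can be as small as $k+1$, and on such inputs the algorithm of [SSV25] is improper. The algorithm of Kayal and Saha [KaS19] for non-degenerate circuits needs the number of variables to grow with the degree.

**Remark 1.5** (Field characteristic)**.** Our hard instances have characteristic less than $d$. They lie in the setting of [Shp07, KS09, Sin22], and they approach but do not meet the hypothesis $\mathrm{char}(\mathbb F)>d$ of [SSV25]. We do not settle worst-case proper learning in characteristic zero or greater than $d$.

**Remark 1.6** (The output field)**.** As usual, a proper learner must return a circuit over $\mathbb F$ itself, although it may query extension fields. This matters, since every instance constructed for Theorem 1.1 has two gates over the extension of $\mathbb F$ of degree $p$.

**Outline of the paper.** Section 2 sketches the proofs and Section 3 lists the known results that we use. Sections 4, 5 and 6 develop the three parts of the reduction, and Section 7 assembles them. Section 8 proves Theorem 1.4 and is independent of Sections 4–7.

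## 2 Proof Overview

The hard polynomials have the shape
$$f=\varphi_1(\mathbf x)\psi_0(\mathbf y)-\varphi_0(\mathbf x)\psi_1(\mathbf y),$$
where the $\varphi_i$ and $\psi_i$ are binary forms, and $\varphi_0,\psi_0$ split into linear factors. For every $\lambda\in\mathbb F$,
$$f=(\varphi_1-\lambda\varphi_0)\,\psi_0-\varphi_0\,(\psi_1-\lambda\psi_0).\tag{1}$$
This is a two-gate circuit if both bracketed forms split over $\mathbb F$. Conversely, we show that every two-gate circuit yields such a $\lambda$.

The learner is therefore searching for one field element. If the condition on $\lambda$ were a low-degree equation, root finding would solve the problem. Splitting is a much more expressive condition. The polynomial $X^q-X-\beta$ splits exactly when $\beta$ has trace zero. A product of such polynomials over an orbit of roots of unity imposes many trace conditions at once, and it can still depend linearly on a single parameter.

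We write $\lambda=v^{mt}+(c/v)^{mt}$ for suitable integers $m,t$, and proceed in three steps.

1. We choose the $\psi_i$ so that splitting forces $v$, up to a root of unity, into a subfield $K$ of large index in $\mathbb F$.
2. Because the index is large, one constant $\theta\in\mathbb F$ can store all the equations of an arbitrary subspace $V\subset K$. We choose the $\varphi_i$ so that splitting forces both $v$ and $c/v$ into $V$.
3. We show that it is NP-hard to decide whether $c$ is a product of two elements of $V$.

Hiding a whole witness in a constant number of unknowns is an idea of Manders and Adleman [MA78]. Over finite fields, the related results [KiS99, BCR16] use sparse polynomials of exponential degree, whereas our degrees are polynomial. In step 3 we read a subset sum from the second coefficient of a divisor, a standard device (see [GV05, DFM22]).

For Theorem 1.4 we use vanishing spaces, following [Sin22, SS25, SSV25]. At low rank there can be infinitely many of them, so we cannot list them. We show that a constant number of real parameters determines a polynomial-size list containing all the linear forms of the circuit. Only the incidence pattern of this list matters, and there are polynomially many patterns. The Szemerédi–Trotter theorem then lets us separate the true forms from the others by guessing a constant number of them.

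## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mu_m$ for the group of $m$-th roots of unity. The common zero set of polynomials $g_1,\dots,g_j$ is $\mathbb V(g_1,\dots,g_j)$. A nonzero binary form *splits* if it is a product of linear forms over $\mathbb F$. The trace of a field extension $L/L'$ is $\mathrm{Tr}_{L/L'}$. An element of $L$ is *normal* over $L'$ if its conjugates form a basis of $L$ over $L'$.

### 3.1 Finite fields

**Lemma 3.1** ([LN97, Theorem 2.25])**.** *Let $\mathbb F$ be a finite extension of $\mathbb F_q$ and let $\beta\in\mathbb F$. All roots of $X^q-X-\beta$ lie in $\mathbb F$ if and only if $\mathrm{Tr}_{\mathbb F/\mathbb F_q}(\beta)=0$.*

**Lemma 3.2** ([Sho90, Len91, Ber70])**.** *In deterministic time $\mathrm{poly}(p,e)$ one can construct $\mathbb F_{p^e}$, its subfields, and a normal element over any subfield. The roots in $\mathbb F_{p^e}$ of a polynomial of degree $D$ can be found in deterministic time $\mathrm{poly}(p,e,D)$.*

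**Theorem 3.3** ([Lin44])**.** *Every invertible residue class modulo $M\ge2$ contains a prime of size $M^{O(1)}$.*

### 3.2 Other known results

We reduce from the NP-complete problem Exact Cover by 3-Sets [GJ79]. An instance consists of three-element sets $B_1,\dots,B_r\subseteq[3h]$ with $r\ge h\ge1$. It asks whether some $h$ of them cover $[3h]$.

The next two results are used only in Section 8.

**Theorem 3.4** (Cylindrical algebraic decomposition, [Col75], [BPR06, Chapter 11])**.** *Consider a constant number of sets $R_i\subseteq\mathbb R^u\times\mathbb R^{u_i}$, each with finite fibers over $\mathbb R^u$. Suppose they are defined by first-order formulas with a constant number of variables and atoms, using integer polynomials of degree and bit size at most $D$. Then $\mathbb R^u$ has a partition into $\mathrm{poly}(D)$ connected cells, over each of which every $R_i$ is a disjoint union of graphs of continuous functions. In time $\mathrm{poly}(D)$ one can compute an algebraic point in every cell, together with the fibers above it.*

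**Theorem 3.5** (Complex Szemerédi–Trotter theorem, [Tót15, Zah15])**.** *Given $M$ points in the complex projective plane and $\rho\ge2$, the number of lines containing at least $\rho$ of them is $O(M^2/\rho^3+M/\rho)$.*

## 4 From two-gate circuits to split binary forms

In this section $\mathbb F$ is any field. Let $\mathbf x=(x_0,x_1)$ and $\mathbf y=(y_0,y_1)$.

**Lemma 4.1.** *Let $\varphi_0,\varphi_1\in\mathbb F[\mathbf x]$ be coprime forms of degree $D\ge1$, and let $\psi_0,\psi_1\in\mathbb F[\mathbf y]$ be coprime forms of degree $D'\ge1$, where $D\ne D'$. Let $f=\varphi_1\psi_0-\varphi_0\psi_1$. If $\mathrm{tf}(f)\le2$, then there is $\lambda\in\mathbb F$ such that $\varphi_1-\lambda\varphi_0$ and $\psi_1-\lambda\psi_0$ both split.*

*Proof.* Coprime forms of positive degree are linearly independent. The hypotheses are preserved by separate invertible linear changes of $\mathbf x$ and of $\mathbf y$, so the following claim holds in all such coordinates.

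**Claim 4.2.** *The polynomial $g(x_1,y_1)=f(1,x_1,1,y_1)$ is not a product of affine forms.*

*Proof.* At least one $\varphi_i$ contains the monomial $x_1^D$, and $\psi_0,\psi_1$ are independent. Hence $g\neq 0$ and $\deg_{x_1}g=D$. Likewise $\deg_{y_1}g=D'$.

If $x_1-\alpha$ divided $g$, the independence of the $\psi_i$ would give $\varphi_0(1,\alpha)=\varphi_1(1,\alpha)=0$, contrary to coprimality. Likewise no $y_1-\alpha$ divides $g$. Every nonconstant affine factor of $g$ therefore has degree one in each variable. If $g$ were a product of affine forms, we would get $D=D'$. ∎

In particular, $f$ is not a product of affine forms. So $f=T_1+T_2$ with both gates nonzero. Let $l(\mathbf x)+l'(\mathbf y)+\delta$ be a nonconstant factor of either gate, where $l,l'$ are linear and $\delta\in\mathbb F$. On the hyperplane where this factor vanishes, $f$ agrees with the other gate and is a product of affine forms.

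Suppose $\delta\ne0$. In suitable linear coordinates on $\mathbb F^4$, restricting to this hyperplane means setting one variable to $1$. Homogenizing shows that $f$ is a product of linear forms, which is false. Suppose next that $\delta=0$ and that $l,l'$ are both nonzero. Choose coordinates with $l=x_0$ and $l'=-y_0$. The plane $x_0=y_0=1$ lies in the hyperplane, which contradicts Claim 4.2.

Every nonconstant factor is thus a linear form in $\mathbf x$ alone or in $\mathbf y$ alone. Hence $T_i=A_i(\mathbf x)A_i'(\mathbf y)$ with $A_i,A_i'$ split. Since $f$ is nonzero and bihomogeneous, both gates have bidegree $(D,D')$.

Regard $f$ as a matrix with rows indexed by monomials in $\mathbf x$ and columns indexed by monomials in $\mathbf y$. It has rank two, and its column space is spanned by $\varphi_0,\varphi_1$. Therefore $A_i=\alpha_i\varphi_1-\beta_i\varphi_0$, where $\Delta=\alpha_1\beta_2-\alpha_2\beta_1\ne0$. Put $C_i=\alpha_i\psi_1-\beta_i\psi_0$. Expanding gives
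$$A_2C_1-A_1C_2=\Delta f.$$
Since $A_1,A_2$ are independent, $C_1=\Delta A_2'$ and $C_2=-\Delta A_1'$. So $A_i$ and $C_i$ split for both values of $i$. Some $\alpha_i$ is nonzero, and we take $\lambda=\beta_i/\alpha_i$. ∎

## 5 Factoring inside a subspace

We next encode an exact cover as a factorization of one field element.

**Lemma 5.1.** *Suppose we are given an instance $B_1,\dots,B_r\subseteq[3h]$ of Exact Cover by 3-Sets, and fields $\mathbb F_q\subset K_0\subset K$ with $[K_0:\mathbb F_q]=[K:K_0]=a_0\ge6r+3$. In time $\mathrm{poly}(q,a_0)$ one can compute a nonzero $K_0$-subspace $V\subsetneq K$ and an element $c\in K^*$ such that the instance has a cover if and only if $c=vv'$ for some $v,v'\in V$.*

*Proof.* Choose $e_1,\dots,e_{3h}\in K_0$ linearly independent over $\mathbb F_q$. Put
$$\alpha_i=\sum_{j\in B_i}e_j,\qquad \tau=\sum_{j=1}^{3h}e_j,\qquad P(Z)=\prod_{i=1}^r(Z-\alpha_i).$$
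A set $I\subseteq[r]$ of size $h$ gives a cover if and only if $\sum_{i\in I}\alpha_i=\tau$. Indeed, a cover by $h$ triples uses each element exactly once. Conversely, the equation forces each element to be used at least once.

Let $\gamma$ generate $K$ over $K_0$, for example a normal element, and put $w=\gamma^{2r+1}$. The elements $\gamma^iw^j$ with $0\le i\le2r$ and $0\le j\le2$ are powers of $\gamma$ with distinct exponents less than $a_0$. They are therefore independent over $K_0$.

Let $V$ consist of the elements $g(\gamma)+w\,g'(\gamma)$, where $g,g'\in K_0[Z]$ satisfy
$$\deg g\le h,\qquad [Z^{h-1}]g=-\tau\cdot[Z^h]g,\qquad \deg g'\le r-h.$$
Here $[Z^i]g$ denotes a coefficient of $g$. The space $V$ has dimension $r+1$ over $K_0$, so it is nonzero and proper. Let $c=wP(\gamma)$, which is nonzero.

If $I$ gives a cover, then $v=\prod_{i\in I}(\gamma-\alpha_i)$ and $v'=w\prod_{i\notin I}(\gamma-\alpha_i)$ lie in $V$ and have product $c$.

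Conversely, suppose that two elements of $V$, given by pairs $(g_1,g_1')$ and $(g_2,g_2')$, have product $c$. The independence noted above gives the polynomial identities
$$g_1g_2=0,\qquad g_1g_2'+g_1'g_2=P.$$
By symmetry we may assume $g_2=0$, so that $g_1g_2'=P$. The degree bounds force $\deg g_1=h$. Thus $g_1$ is a nonzero scalar multiple of $\prod_{i\in I}(Z-\alpha_i)$ for some $I$ of size $h$. The condition on its coefficients says that $\sum_{i\in I}\alpha_i=\tau$. ∎

## 6 Testing membership with traces

In this section we express the conditions $v\in K$ and $v\in V$ by trace equations that are invariant under roots of unity.

### 6.1 Choosing the fields

**Definition 1.** A tuple $(q,m,t,a,b)$ is *admissible* if $q$ is a prime power, $m\ge2$ is coprime to $q$, $b$ is the multiplicative order of $q$ modulo $m$, and

- (A1) $2\le a\le b$ and $\gcd(a,b)=1$;
- (A2) $\gcd(m,q^a-1)=1$;
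- (A3) $t$ divides $q-1$ and $t\ge ab$.

**Lemma 6.1.** *Given $r$, one can find in time $\mathrm{poly}(r)$ an admissible tuple whose entries are at most $\mathrm{poly}(r)$, with $a=a_0^2$ for an integer $a_0\ge6r+3$. One may also require either of the following.*

1. *$q$ is a power of a fixed prime $p$.*
2. *$q$ is prime and $q^\varepsilon\ge2t(m+1)$, for a fixed $\varepsilon\in(0,1)$.*

*Proof.* In the first case, let $g=p$ and fix an odd prime $\pi$ not dividing $p(p-1)$. In the second case, let $g=2$ and $\pi=3$.

Let $a_0$ be the least integer that is at least $6r+3$ and is congruent to $1$ modulo $\pi(\pi-1)$. Put $a=a_0^2$. Let $m$ be the least power of $\pi$ modulo which the order $b$ of $g$ is at least $a$. The order of $g$ modulo $\pi^j$ is $\Theta(\pi^j)$, so $m=O(a)$. Every prime factor of $b$ divides $\pi(\pi-1)$, which gives (A1).

In the first case, let $q=p^e$, where $e\equiv1\pmod{\pi(\pi-1)}$ is least subject to $q>ab$. Let $t=q-1$. Then $q=O(ab)$, and $q$ has order $b$ modulo $m$ because $\gcd(e,b)=1$.

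In the second case, let $t$ be the least power of two that is at least $ab$. Let $t'$ be the least power of two that is at least $(2t(m+1))^{\lceil1/\varepsilon\rceil}$. Let $q$ be the least prime with $q\equiv1\pmod{t'}$ and $q\equiv2\pmod m$. It is polynomially bounded by Theorem 3.3, so exhaustive search finds it.

In both cases (A3) holds and $q\equiv g\pmod\pi$. Since $a\equiv1\pmod{\pi-1}$, we have $q^a\equiv g\not\equiv1\pmod\pi$. This gives (A2). ∎

Fix an admissible tuple and put
$$N=ab,\qquad \mathbb F=\mathbb F_{q^N},\qquad K=\mathbb F_{q^a},\qquad E=\mathbb F_{q^b}=\mathbb F_q(\mu_m).$$
Write $\mathrm{Tr}=\mathrm{Tr}_{\mathbb F/\mathbb F_q}$ and $\sigma(x)=x^q$. By (A2) and (A3), $m$ and $t$ are coprime and $\mu_t\subset\mathbb F_q$. Hence $\mu_{mt}=\mu_m\mu_t$ is contained in $E$ and spans $E$ over $\mathbb F_q$.

### 6.2 Membership in the subfield

**Lemma 6.2.** *In time $\mathrm{poly}(q,N)$ one can compute $\eta\in\mathbb F^*$ with $\mathrm{Tr}(\eta)=0$ such that, for every $s\in\mathbb F^*$,*
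$$s\in K\iff \mathrm{Tr}\Big(\frac{\eta}{\xi s-1}\Big)=0\ \text{ for all }\xi\in\mu_t\text{ with }\xi s\ne1.$$

*Proof.* Let $\nu\in\mathbb F$ be normal over $\mathbb F_q$, and put $\eta=\sigma^a\nu-\nu$. Let $L\subseteq\mathbb F$ be a subfield of degree $e$ over $\mathbb F_q$. Then
$$\mathrm{Tr}_{\mathbb F/L}(\eta)=G(\sigma)\nu,\qquad\text{where }G(X)=(X^a-1)\frac{X^N-1}{X^e-1}.$$
By normality, this vanishes exactly when $X^N-1$ divides $G$, that is, when $e$ divides $a$. Thus
$$\mathrm{Tr}_{\mathbb F/L}(\eta)=0\iff L\subseteq K.\tag{2}$$
In particular $\eta\ne0$ and $\mathrm{Tr}(\eta)=0$. Taking $L=K$ shows that $\mathrm{Tr}(\eta\kappa)=0$ for every $\kappa\in K$, which proves the forward implication.

For the converse, suppose that $s\notin K$ satisfies the trace conditions. Then $\xi s\ne1$ for every $\xi\in\mu_t$. Consider the rational function
$$R(X)=\sum_{i=0}^{N-1}\frac{\sigma^i\eta}{X\,\sigma^is-1}.$$
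Since $\sigma$ fixes $\mu_t$ pointwise, $R$ vanishes at all $t$ points of $\mu_t$. Over the common denominator, its numerator has degree less than $N\le t$. So $R=0$.

On the other hand, the terms with $\sigma^is=s$ add up to $\mathrm{Tr}_{\mathbb F/\mathbb F_q(s)}(\eta)/(Xs-1)$, which is nonzero by (2). No other term has a pole at $1/s$. So $R\neq0$, a contradiction. ∎

### 6.3 Membership in the subspace

**Lemma 6.3.** *Given an $\mathbb F_q$-subspace $V\subsetneq K$, in time $\mathrm{poly}(q,N)$ one can compute $\theta\in\mathbb F^*$ such that*
$$\widehat V=\{v\in\mathbb F:\ \mathrm{Tr}(\theta\omega v)=0\text{ for all }\omega\in\mu_{mt}\}$$
*is an $E$-subspace of codimension one in $\mathbb F$, and $\widehat V\cap K=V$.*

*Proof.* Since $b\ge a$, linear algebra gives $\theta_1,\dots,\theta_b\in K$ such that
$$V=\{v\in K:\ \mathrm{Tr}_{K/\mathbb F_q}(\theta_iv)=0\text{ for all }i\in[b]\}.$$
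Let $\epsilon_1,\dots,\epsilon_b$ be a basis of $E$ over $\mathbb F_q$, and put $\theta=\sum_i\theta_i\epsilon_i$.

For $\omega\in\mu_{mt}$ we have $\mathrm{Tr}(\theta\omega v)=\mathrm{Tr}_{E/\mathbb F_q}(\omega\,\mathrm{Tr}_{\mathbb F/E}(\theta v))$. These $\omega$ span $E$, and the trace form is nondegenerate. So $\widehat V$ is the kernel of the $E$-linear functional $v\mapsto\mathrm{Tr}_{\mathbb F/E}(\theta v)$.

Since $\gcd(a,b)=1$, the map $\mathrm{Tr}_{\mathbb F/E}$ agrees with $\mathrm{Tr}_{K/\mathbb F_q}$ on $K$. Hence for $v\in K$,
$$\mathrm{Tr}_{\mathbb F/E}(\theta v)=\sum_{i=1}^b\epsilon_i\,\mathrm{Tr}_{K/\mathbb F_q}(\theta_iv).$$
This proves $\widehat V\cap K=V$. As $V\ne K$, the functional is nonzero, and so is $\theta$. ∎

## 7 Hardness of proper learning

### 7.1 The polynomial

Given an instance of Exact Cover by 3-Sets, choose parameters by Lemma 6.1 and construct the fields of Section 6. Apply Lemma 5.1 with $K_0=\mathbb F_{q^{a_0}}$ to obtain $V$ and $c$. Take $\eta$ from Lemma 6.2, and take $\theta$ and $\widehat V$ from Lemma 6.3.

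Define four binary forms of degree $q$:
$$U_0=\theta x_0^q,\qquad U_1=x_1^q-x_1x_0^{q-1},\qquad S_0=y_1^q-y_1y_0^{q-1},\qquad S_1=S_0+\eta y_0^q.$$
Then put
$$\varphi_0=(U_0U_1)^{mt},\qquad \varphi_1=U_1^{2mt}+c^{mt}U_0^{2mt},$$
$$\psi_0=(S_0S_1)^{t},\qquad \psi_1=S_1^{2t}+c^{mt}S_0^{2t},$$
$$f=\varphi_1\psi_0-\varphi_0\psi_1.$$
The polynomial $f$ is homogeneous of degree $d=2qt(m+1)$.

The forms $U_0,U_1$ are coprime, and so are $S_0,S_1$. Since $c\ne0$, the pairs $\varphi_0,\varphi_1$ and $\psi_0,\psi_1$ are also coprime. Their degrees $2qtm$ and $2qt$ differ, so Lemma 4.1 applies to $f$.

By Lemma 3.1, for $v,s\in\mathbb F$,
$$U_1-vU_0\text{ splits}\iff\mathrm{Tr}(\theta v)=0,\tag{3}$$
$$S_1-sS_0\text{ splits}\iff s=1\ \text{ or }\ \mathrm{Tr}\big(\eta/(s-1)\big)=0.\tag{4}$$
The forms $U_0$, $U_1$ and $S_0$ split, and $S_1$ splits by (4) because $\mathrm{Tr}(\eta)=0$. Hence $\varphi_0$ and $\psi_0$ split.

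For nonzero $v$ in the algebraic closure $\overline{\mathbb F}$, let $\lambda(v)=v^{mt}+(c/v)^{mt}$. Then
$$\varphi_1-\lambda(v)\varphi_0=\prod_{\omega\in\mu_{mt}}\big(U_1-\omega vU_0\big)\big(U_1-\omega(c/v)U_0\big),\tag{5}$$
$$\psi_1-\lambda(v)\psi_0=\prod_{\xi\in\mu_t}\big(S_1-\xi v^mS_0\big)\big(S_1-\xi(c/v)^mS_0\big).\tag{6}$$

**Lemma 7.1.** *Let $v\in\mathbb F^*$.*

1. *$\varphi_1-\lambda(v)\varphi_0$ splits if and only if $v$ and $c/v$ both lie in $\widehat V$.*
2. *$\psi_1-\lambda(v)\psi_0$ splits if and only if $v^m\in K$.*

*Proof.* The first part follows from (3), (5) and the definition of $\widehat V$. By (4), (6) and Lemma 6.2, the second form splits exactly when $v^m$ and $(c/v)^m$ both lie in $K$. These two conditions are equivalent because $c\in K^*$. ∎

### 7.2 Proof of Theorem 1.1

**A cover gives two gates.** Suppose there is a cover. By Lemma 5.1 there is $v\neq0$ with $v,c/v\in V$. Since $V=\widehat V\cap K$, both forms in Lemma 7.1 split. Equation (1) with $\lambda=\lambda(v)$ is then a homogeneous $\Sigma\Pi\Sigma(2)$ circuit for $f$.

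**Two gates give a cover.** Suppose $\mathrm{tf}(f)\le2$, and take $\lambda\in\mathbb F$ from Lemma 4.1. Choose $v\in\overline{\mathbb F}^*$ with $\lambda(v)=\lambda$. By (5), the form $U_1-vU_0$ divides a form that splits over $\mathbb F$. So $X^q-X-\theta v$ has a root in $\mathbb F$, and hence $v\in\mathbb F$.

Lemma 7.1 now gives $v,c/v\in\widehat V$ and $v^m\in K$. By (A2), raising to the $m$-th power permutes $K^*$. Therefore $v=\zeta v_0$ with $v_0\in K^*$ and $\zeta\in\mu_m\subset E$. Since $\widehat V$ is an $E$-subspace, both $v_0$ and $c/v_0$ lie in $\widehat V\cap K=V$. By Lemma 5.1 there is a cover.

**Three gates can always be found.** Choose a nonzero $u\in V$. The field $K_0E$ has dimension $a_0\ge2$ over $E$, and $\widehat V$ has codimension one. So linear algebra gives a nonzero $\kappa\in K_0E$ with $v:=\kappa c/u\in\widehat V$. Also $K_0u\subseteq V\subseteq\widehat V$, so $(K_0E)u\subseteq\widehat V$. In particular $c/v=u/\kappa\in\widehat V$.

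Put $\lambda=\lambda(v)$ and $\lambda'=\lambda(1)$. By Lemma 7.1, the forms $\varphi_1-\lambda\varphi_0$ and $\psi_1-\lambda'\psi_0$ split. Thus
$$f=(\varphi_1-\lambda\varphi_0)\psi_0-\varphi_0(\psi_1-\lambda'\psi_0)+(\lambda-\lambda')\varphi_0\psi_0$$
is a homogeneous $\Sigma\Pi\Sigma(3)$ circuit. The reduction finds its linear factors by Lemma 3.2 and outputs it.

The numbers $q$, $N$ and $d$ are polynomial in $r$, so the reduction takes deterministic polynomial time. The first option of Lemma 6.1 gives characteristic $p$. With the second option the characteristic is $q$, and $d\le q^{1+\varepsilon}$ gives $q\ge d^{1-\varepsilon}$. ∎

### 7.3 Larger top fan-in

Top fan-in becomes additive when one summand is multiplied by enough new variables. The proof is a substitution argument.

**Lemma 7.2.** *Let $s\ge1$ and $R=s^2+1$. Let $f,g$ be polynomials that do not involve the variables $z_1,\dots,z_R$. Then*
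$$\mathrm{tf}(g+z_1\cdots z_R\,f)\ge\min\{s+1,\ \mathrm{tf}(g)+\mathrm{tf}(f)\}.$$

*Proof.* Consider a circuit with at most $s$ gates for $g+z_1\cdots z_Rf$. The *$z$-part* of an affine form is the sum of its terms in $z_1,\dots,z_R$. For a gate $T$, let $Z_T$ be the span of the $z$-parts of its factors.

Start with $W=0$. While some unmarked gate $T$ has $\dim((Z_T+W)/W)\le s$, mark it and replace $W$ by $Z_T+W$. At the end $\dim W\le s^2$, so some $z_j$ lies outside $W$.

There are at most $s$ unmarked gates, and each has $Z_T$ of dimension at least $s+1$ modulo $W$. We can therefore greedily choose one factor from each unmarked gate so that their $z$-parts, together with $z_j$, are independent modulo $W$.

Let $G$ be the sum of the marked gates and $H$ the sum of the others. Then
$$G-g=z_1\cdots z_Rf-H.$$
The left side is unchanged when $(z_1,\dots,z_R)$ is translated by a vector annihilated by $W$. Starting from any point over $\overline{\mathbb F}$, some such translation makes $z_j$ and all the chosen factors vanish. At the translated point the right side is zero. Hence both sides vanish identically.

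So the marked gates compute $g$. The unmarked gates compute $f$ once all the $z_i$ are set to $1$. The circuit therefore has at least $\mathrm{tf}(g)+\mathrm{tf}(f)$ gates. ∎

*Proof of Theorem 1.2.* Let $f$ be the polynomial of Section 7.1. Put $s=\lfloor3k/2\rfloor$, and let $M_0,M_1,\dots,M_{\lfloor k/2\rfloor}$ be products of disjoint sets of $s^2+1$ new variables. Define
$$f_k=\sum_{j=1}^{\lfloor k/2\rfloor}M_jf+(k\bmod2)\,M_0x_0^d.$$
This polynomial has $O(k^3)$ variables. We can write down a homogeneous circuit for it with at most $3\lfloor k/2\rfloor+(k\bmod2)=s$ gates. If there is a cover, then $k$ gates suffice. Otherwise $\mathrm{tf}(f)=3$, and applying Lemma 7.2 once for each summand gives $\mathrm{tf}(f_k)\ge s$. ∎

*Proof of Corollary 1.3.* Run the learner on $f_k$ for its allotted time, answering queries from the known circuit. Accept if it returns a circuit with fewer than $\lfloor3k/2\rfloor$ gates that computes $f_k$. The number of variables is constant, so this can be checked in polynomial time by expanding the output. If there is no cover, we never accept. If there is a cover, we accept whenever the learner succeeds. ∎

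## 8 Learning circuits in general position over $\mathbb R$ and $\mathbb C$

Let $k,n,\mathbb F$ and $f$ be as in Theorem 1.4, and let $d=\deg f$. We scale linear forms so that their first nonzero coefficient is $1$. The first step replaces the circuit by a configuration defined only by incidences.

**Definition 2.** A *grid* for $f$ consists of disjoint sets $\mathcal A_1,\dots,\mathcal A_k$, each of $d$ linear forms over $\mathbb F$, with the following properties.

- Every $k+1$ of the $kd$ forms are independent.
- For every choice of $l_i\in\mathcal A_i$, the polynomial $f$ vanishes on $\mathbb V(l_1,\dots,l_k)$, but not on the zero set of any $k-1$ of these $k$ forms.

The gates of a circuit in general position form a grid. The converse also holds.

**Lemma 8.1.** *Let $\mathcal A_1,\dots,\mathcal A_k$ be a grid and put $P_i=\prod_{l\in\mathcal A_i}l$. Then $f=\sum_ic_iP_i$ for some nonzero $c_i\in\mathbb F$.*

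*Proof.* Work over $\mathbb C$. The set $\mathbb V(P_1,\dots,P_k)$ is a union of subspaces of codimension $k$. A general point of one of them lies on exactly one hyperplane from each $\mathcal A_i$, so the gradients of the $P_i$ are independent there. Thus $(P_1,\dots,P_k)$ is a generically reduced complete intersection, and hence a radical ideal. By the Nullstellensatz it contains $f$.

Comparing degrees gives $f=\sum_ic_iP_i$ with constant $c_i$. Restricting to one hyperplane from each $\mathcal A_j$ with $j\ne i$ shows that $c_i$ is nonzero and lies in $\mathbb F$. ∎

### 8.1 Computing candidate linear forms

**Lemma 8.2.** *In polynomial time one can compute polynomially many lists of linear forms, at least one of which contains a grid.*

*Proof.* Put $s=k2^{k-1}(n-k)$. Let $\Lambda$ range over $s$-tuples of projective lines over $\mathbb F$, none contained in $\mathbb V(f)$. Let $\mathcal L(\Lambda)$ consist of the forms whose hyperplane is spanned by $\mathbb F$-points of $\mathbb V(f)$ lying on these lines. This list has at most $(sd)^{n-1}$ elements.

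**Some $\mathcal L(\Lambda)$ contains a grid.** Take a grid, and fix two forms in each $\mathcal A_j$. For each $i$, consider the $2^{k-1}$ spaces $S=\mathbb V(l_j:j\ne i)$, where each $l_j$ is one of the two fixed forms of $\mathcal A_j$. On each such $S$ we have $f=c_iP_i\ne0$.

Choose a basis $\xi_0,\dots,\xi_{n-k}$ of $S$ with $f(\xi_0)\ne0$. Put the lines joining $\xi_0$ to the other basis vectors into $\Lambda$. For $l\in\mathcal A_i$, the points $l(\xi_0)\xi_e-l(\xi_e)\xi_0$, with $1\le e\le n-k$, lie on these lines and on $\mathbb V(f)$. They span $S\cap\mathbb V(l)$.

As $S$ varies, these intersections span $\mathbb V(l)$. Indeed, a form vanishing on all of them is a combination of $l$ and the $l_j$, for each of the $2^{k-1}$ choices. Two choices that differ only at $j$ involve $k+1$ independent forms in total. Comparing them shows that the coefficient of $l_j$ is zero. So the form is a multiple of $l$, and $l\in\mathcal L(\Lambda)$.

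**Polynomially many $\Lambda$ suffice.** Represent $\Lambda$, with each line given by two points, and linear forms by real vectors of constant length. Define three sets:

- $R_1$ consists of the pairs $(\Lambda,l)$ with $l\in\mathcal L(\Lambda)$.
- $R_2$ consists of the tuples $(\Lambda,l_1,\dots,l_k)$ such that the $l_i$ lie in $\mathcal L(\Lambda)$ and $f$ vanishes on $\mathbb V(l_1,\dots,l_k)$. Repetitions are allowed.
- $R_3$ consists of the tuples $(\Lambda,l_1,\dots,l_{k+1})$ such that the $l_i$ lie in $\mathcal L(\Lambda)$ and are linearly dependent.

These sets satisfy the hypotheses of Theorem 3.4. Over one cell, $R_1$ is the union of the graphs of continuous functions $g_1,\dots,g_M$ whose values are everywhere distinct. By connectedness, each form in a continuous section of $R_2$ or $R_3$ agrees with a single $g_i$ on the whole cell.

Consequently, whether a given tuple of the $g_i$ belongs to $R_2$ or $R_3$ does not depend on the point of the cell. These memberships determine whether a collection of the $g_i$ is a grid. It therefore suffices to output $\mathcal L(\Lambda)$ for one point $\Lambda$ in each cell. ∎

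### 8.2 From candidates to gates

The next lemma uses exhaustive sampling, in the manner of [AKK99]. The incidence bound is what makes a sample of constant size sufficient.

**Lemma 8.3.** *Given a list $\mathcal L$ from Lemma 8.2 that contains a grid, one can find a grid in polynomial time.*

*Proof.* If $d$ is bounded by a constant, then so is $|\mathcal L|$, and we try all subsets. Assume that $d$ is large, and let $\mathcal A_1,\dots,\mathcal A_k$ be a grid in $\mathcal L$.

We show how to recover $\mathcal A_1$ from a constant number of correctly guessed elements of $\mathcal L$. The other sets are recovered in the same way. The algorithm tries all guesses and checks each outcome against Definition 2. Every individual test involves only a constant number of listed forms, so exact algebraic arithmetic takes polynomial time.

**Restricting to two gates.** Guess $l_j\in\mathcal A_j$ for $3\le j\le k$, and put $\Pi=\mathbb V(l_3,\dots,l_k)$. When $k=2$, this is the whole space. On $\Pi$ we have $f=c_1P_1+c_2P_2$.

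Let $\mathcal H$ be the set of hyperplanes of $\Pi$ cut out by forms in $\mathcal L$. Let $\mathcal A,\mathcal B\subseteq\mathcal H$ be those cut out by $\mathcal A_1$ and $\mathcal A_2$. Any three of these $2d$ hyperplanes are independent.

Join distinct $H,H'\in\mathcal H$ by an edge if $f$ vanishes on $H\cap H'$. The induced graph on $\mathcal A\cup\mathcal B$ is complete bipartite with sides $\mathcal A$ and $\mathcal B$.

For $H\notin\mathcal A\cup\mathcal B$, let $\rho(H)$ count the spaces $A\cap B$, with $A\in\mathcal A$ and $B\in\mathcal B$, that lie in $H$. Such an $H$ is adjacent to $A\in\mathcal A$ exactly when $P_2$ vanishes on $H\cap A$. This means that $H\cap A=A\cap B$ for some $B\in\mathcal B$, which is then unique. Thus $H$ has exactly $\rho(H)$ neighbors in $\mathcal A$. By symmetry it has exactly $\rho(H)$ neighbors in $\mathcal B$.

Intersect with a general complex projective plane in $\Pi$. The spaces $A\cap B$ become $d^2$ distinct points, and the members of $\mathcal H$ become distinct lines. By Theorem 3.5, for $2\le\rho\le d$ there are $O(d^4/\rho^3)$ hyperplanes $H$ with $\rho(H)\ge\rho$. Summing over dyadic ranges gives
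$$\sum_{H:\ \rho(H)\ge2}\big(\rho(H)/d\big)^4=O(d).\tag{7}$$

**Sampling.** Choose independent uniform subsets $\mathcal A'\subseteq\mathcal A$ and $\mathcal B'\subseteq\mathcal B$, each of constant size $e\ge4$. Let $\widetilde{\mathcal A}$ consist of the vertices adjacent to all of $\mathcal B'$ and to none of $\mathcal A'$. Define $\widetilde{\mathcal B}$ symmetrically.

The set $\widetilde{\mathcal A}$ contains $\mathcal A$ and avoids $\mathcal B$. Any other vertex $H$ belongs to it with probability zero if $\rho(H)<2$. Otherwise the probability is at most
$$\big(\rho(H)/d\big)^e\big(1-\rho(H)/d\big)^e\le4^{4-e}\big(\rho(H)/d\big)^4.$$
The same holds for $\widetilde{\mathcal B}$, with $\mathcal A$ and $\mathcal B$ exchanged. By (7), if $e$ is a large enough absolute constant, some choice of the two samples satisfies
$$|\widetilde{\mathcal A}\setminus\mathcal A|+|\widetilde{\mathcal B}\setminus\mathcal B|<d/2.$$
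Guess such a choice.

Let the *score* of a vertex be its number of neighbors in $\widetilde{\mathcal B}$ minus its number of neighbors in $\widetilde{\mathcal A}$. With the true sets in place of these approximations, the score would be $d$ on $\mathcal A$, $-d$ on $\mathcal B$, and $0$ elsewhere. The error is less than $d/2$. So $\mathcal A$ is exactly the set of vertices with score greater than $d/2$. This finishes the case $k=2$.

**Lifting.** For each $j\ge3$, repeat the procedure with $l_j$ replaced by a second guessed form $l_j'\in\mathcal A_j$. Keep the forms $l\in\mathcal L$ that cut out a recovered hyperplane in every run. All of $\mathcal A_1$ is kept.

Conversely, suppose $l$ is kept. By the first run, $l$ is a combination of some $l_1\in\mathcal A_1$ and $l_3,\dots,l_k$. The run for $j$ gives a second expression, using some $l_1'\in\mathcal A_1$ and using $l_j'$ in place of $l_j$. Together the two expressions involve at most $k+1$ distinct forms of the grid, and these are independent. So the coefficient of $l_j$ in the first expression is zero. This holds for all $j\geq 3$, and hence $l=l_1$. ∎

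### 8.3 Proof of Theorem 1.4

Run the algorithm of Lemma 8.3 on each list from Lemma 8.2 until a grid is found. By Lemma 8.1, $f=\sum_ic_iP_i$.

For each $i$, choose one form $l_j\in\mathcal A_j$ for every $j\ne i$. Find a point $\xi_i\in\mathbb V(l_j:j\ne i)$ with $f(\xi_i)\ne0$, by trying combinations of a basis with coefficients in $\{0,\dots,d\}$. Then $f(\xi_i)=c_iP_i(\xi_i)$, so
$$f=\sum_{i=1}^kf(\xi_i)\prod_{l\in\mathcal A_i}\frac{l}{l(\xi_i)}.$$
Each scalar and each linear factor in this circuit depends on only a constant number of listed forms. All of them can therefore be computed in polynomial time. ∎

## 9 Future Work

The main remaining question is worst-case proper learning over $\mathbb R$ and $\mathbb C$. Theorem 1.4 does not cover degenerate circuits. It also does not cover circuits of rank at most $k$, such as a sum of three products in three variables.

Our reduction relies on the polynomial $X^q-X$ and on a field of exponential size. It would be interesting to know whether hardness holds in characteristic greater than $d$, over fields of polynomial size, or for learners whose output may lie over a small extension field. We also do not know whether the factor $3/2$ in Theorem 1.2 can be replaced by an arbitrarily large constant.
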